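# Recovery Guarantees for Weighted Replay on Dependent Tasks: One Chernoff Bound and One Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experience replay trains a continual learner on the current task together with stored samples of earlier tasks. Peng et al. (2026) analyzed replay for nonlinear regression tasks whose inputs are transformations of earlier inputs. They showed that, with suitable weights, the estimation error decays with the total number of stored samples, although these samples are strongly dependent. Their proof controls two random processes, estimates a truncation bias, and balances four auxiliary parameters. We give a self-contained proof of their main theorem in under two pages. One Chernoff bound shows that a fixed predictor with large error is unlikely to fit the data nearly as well as the true predictor. A net chosen among the predictors with large error then excludes all of them at once. We obtain the same rate and leading constant under fewer assumptions.

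## 1 INTRODUCTION

In continual learning (CL), tasks arrive one at a time, and the learner should remain accurate on those it has already seen. *Experience replay* addresses this by keeping some samples of each task and training on them again (Chaudhry et al., 2019). CL theory includes detailed analyses of linear models (Evron et al., 2022) and task-by-task bounds for general models (Peng et al., 2023).

Peng et al. (2026) showed that a nonlinear learner can also gain from the number of tasks. Suppose $T$ tasks share a true predictor with $p$ parameters, and task $t$ has $n_t$ stored samples and weight $w_t$. Their main result, Theorem 1, bounds the weighted estimation error by roughly $\frac pT\max_t\frac{w_t}{n_t}$. This holds even though the inputs of the first task determine all later inputs. We know of no other proof of this result, and our aim is to give a simpler one.

**Sources of Difficulty.** Two steps account for most of the original argument.

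**Example 1.** The error is split into two processes. One compares the population error with the empirical error, and the other compares the empirical error with the noise. Each needs its own tail bound and its own extension from a net to the function class (their Propositions 1 and 2).

**Example 2.** The first process contains an expectation, which must be compared at neighboring predictors. The relevant Lipschitz conditions hold only on a ball of inputs. The inputs are therefore projected onto that ball, and the resulting bias is bounded by tail integration (their Lemmas 3 and 4). A program with four variables and five constraints then balances this bias against the other terms.

**The Proposed Proof and Its Implications.** We need neither step.

- We apply one Chernoff bound directly to the excess training loss. Its parameter is inversely proportional to the error of the predictor under test. This choice produces both the rate and the condition on $n_t$ (Proposition 1).
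- We choose the net inside the set of predictors with large error. Every net point then has large error by construction. Only the training loss is compared at neighboring predictors, so no truncation bias arises.
- The argument applies to every predictor whose training loss is nearly as small as that of the true predictor. It thus handles regularization (Section 3.2) and data-dependent weights (Section 3.3) together.

The general strategy is classical, and Section 2.2 credits its sources.

## 2 PROBLEM SETUP

Section 2.1 recalls the model of Peng et al. (2026). Section 2.2 relates our proof to earlier work.

### 2.1 Data Model and Samples

**Dependent Tasks.** Write $[T]=\{1,\dots,T\}$. Let $x_1\in\mathbb R^{d_x}$ be random, and let $x_t=g_t(x_1,\dots,x_{t-1})$ for deterministic maps $g_2,\dots,g_T$. Unrolling the recursion gives $x_t=\phi_t(x_1)$ for deterministic maps $\phi_t$. Let $X=(x_{1i})_{i\in[m]}$ consist of independent copies of $x_1$. The samples are

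$$
x_{ti}=\phi_t(x_{1i}),\qquad y_{ti}=f^*(x_{ti})+v_{ti}\in\mathbb R^{d_y},
$$

where $f^*$ is the true predictor and $v_{ti}$ is noise. We call $(x_{ti})_{t\in[T]}$ the $i$-th *trajectory*.

**Memory.** The learner sees the samples indexed by a fixed set $\mathcal M\subset[T]\times[m]$. This set contains $n_t\ge1$ samples of task $t$, with $n_T=m$, and is otherwise arbitrary.

### 2.2 Motivation and Context

**Learning From Trajectories.** The decomposition in Example 1 follows the offset method of Liang et al. (2015) and its extension to dependent data by Ziemann and Tu (2022). We keep two elementary estimates from this approach: a sub-Gaussian bound for the noise, and a Laplace transform bound for sums of non-negative variables (Maurer, 2003). Both occur in Peng et al. (2026, proofs of Lemmas 5 and 2), where they yield separate tail bounds. We apply one after the other inside a single expectation.

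**Direct Proofs of Fast Rates.** The closest precedent for our strategy is Mehta and Williamson (2014). They apply a Chernoff bound to the excess loss of each poor predictor, leave some slack, and pass to a net. Balázs et al. (2016) also cover the set of poor predictors from within, and they allow unbounded losses. Exponential moments of the excess loss are central to Zhang (2006) and Grünwald and Mehta (2020). Shekhtman et al. (2025) use related Hellinger bounds for maximum likelihood on many trajectories.

The first two of these works concern i.i.d. data. With full memory one could treat a trajectory as one observation, but their explicit bounds then scale as the size of the loss divided by $m$. The target here is of order $1/(Tm)$. Our contribution is a calculation that reaches this rate for arbitrary weights and partial trajectories.

## 3 THEORETICAL CONTRIBUTIONS

We list the assumptions in Section 3.1 and state the guarantees in Sections 3.2 and 3.3. The appendix contains complete proofs.

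### 3.1 Notations and Technical Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean norm. The function class is $\mathcal F=\{f_\theta:\theta\in\Theta\}$, equipped with a norm $\|\cdot\|_{\mathcal F}$ whose particular form plays no role. A random vector $z$ is *sub-Gaussian with proxy variance* $\tau^2$ if $\mathbb E e^{\langle\xi,z\rangle}\le e^{\tau^2\|\xi\|^2/2}$ for all $\xi$. As in Peng et al. (2026), $\tilde{\mathcal O}$ hides logarithmic factors, lower-order terms, and dependence on $d_x,d_y$. Their *direct difference map* is $G_{f,t}=(f-f^*)\circ\phi_t$.

**Assumption 1.** The input $x_1$ is sub-Gaussian with proxy variance $\sigma^2/d_x$. Given $X$, the vectors $v_{ti}$ are independent and sub-Gaussian with proxy variance $\nu^2$.

**Assumption 2.** The set $\Theta\subset\mathbb R^p$ has diameter $\tilde{\mathcal O}(\mathrm{poly}(p))$, and $f^*=f_{\theta^*}$ for some $\theta^*\in\Theta$.

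**Assumption 3.** For all $f\in\mathcal F\setminus\{f^*\}$ and $t\in[T]$, the variable $\|G_{f,t}(x_1)\|$ has a positive second moment and a finite fourth moment.

For a failure probability $\delta$, define two radii:

$$
r_x=\sigma\sqrt{2+4\ln(3m/\delta)/d_x},\qquad r_v=\nu\sqrt{2d_y+4\ln(3/\delta)}. \tag{1}
$$

**Assumption 4.** We have $\|f_\theta-f_{\theta'}\|_{\mathcal F}\le L_{\mathcal F}\|\theta-\theta'\|$ on $\Theta$ for some $L_{\mathcal F}>0$. For some $K_G=\tilde{\mathcal O}(\mathrm{poly}(r_x))$ and all $f,f'\in\mathcal F$, $t\in[T]$, and $\|z\|\le r_x$,

$$
\max\Big\{\|G_{f,t}(z)-G_{f',t}(z)\|,\ \big|\|G_{f,t}(z)\|^2-\|G_{f',t}(z)\|^2\big|\Big\}\le K_G\|f-f'\|_{\mathcal F}.
$$

*Remark 1.* These are the assumptions of Peng et al. (2026), with three relaxations. Coordinates need not be independent. The map $G_{f,t}$ need not be Lipschitz in its input. The radius $r_x$ is smaller than theirs, which is at least $\sigma[3+16\sqrt{\ln(4m/\delta)/d_x}]$.

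We have made explicit the conditional independence of the noise vectors, which they use in the proof of their Lemma 5. Some such condition is necessary: if every task repeated the first one, noise included, additional tasks could not reduce the error.

### 3.2 Recovery Guarantee 1: Weighted Replay With Regularization

Fix weights $w_t\ge0$ with $w_T>0$, a number $\lambda\ge0$, and a regularizer $\Omega_T\ge0$, none depending on the data. The learner solves

$$
\min_{\theta\in\Theta}\ L(\theta)+\lambda\Omega_T(\theta),\qquad L(\theta)=\sum_{(t,i)\in\mathcal M}\frac{w_t}{Tn_t}\|y_{ti}-f_\theta(x_{ti})\|^2. \tag{2}
$$

The weighted estimation error and the moment ratio are

$$
\mathcal E(\theta)=\frac1T\sum_{t\in[T]}w_t\,\mathbb E\|f_\theta(x_t)-f^*(x_t)\|^2,\qquad
\kappa=\sup_{f\in\mathcal F\setminus\{f^*\}}\ \max_{t:\,w_t>0}\frac{(\mathbb E\|G_{f,t}(x_1)\|^4)^{1/2}}{\mathbb E\|G_{f,t}(x_1)\|^2}.
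$$

The following is Theorem 1 of Peng et al. (2026).

**Theorem 1.** *Let $\delta\in(0,1)$ and let Assumptions 1–4 hold. Suppose $\lambda\lesssim\frac1T\max_t\frac{w_t}{n_t}$, and $n_t\ge\kappa^2\,\tilde{\mathcal O}(p\ln T+\ln(1/\delta))$ for every $t$. Then, with probability at least $1-\delta$, every global minimizer $\hat\theta_T$ of (2) satisfies*

$$
\mathcal E(\hat\theta_T)\le\tilde{\mathcal O}\left(\frac{\nu^2(p+\ln(1/\delta))+\mathrm{poly}(\sigma)}{T}\cdot\max_{t\in[T]}\frac{w_t}{n_t}\right).
$$

As in the original statement, $\Omega_T(\theta^*)$ is treated as a constant. Theorem 3 in Appendix A displays every constant and logarithm.

**Weights and Sample Complexity.** Uniform weights give the rate $1/(T\min_tn_t)$. The weights $w_t=Tn_t/(n_1+\dots+n_T)$ give $1/(n_1+\dots+n_T)$. The proof shows why dependence does not slow these rates. The rate comes from averaging over the noise, which is fresh in every sample. Averaging over the inputs, which are independent only across trajectories, costs a constant factor and the condition on $n_t$.

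### 3.3 Recovery Guarantee 2: Data-Dependent Weights

The same argument gives Theorem 3 of Peng et al. (2026). Let $\tilde L$ be the loss in (2) with $w_t$ replaced by weights $\tilde w_t\in[1,W]$ that may depend on all the data.

**Theorem 2.** *Keep Assumptions 1–4 and the condition on $n_t$ from Theorem 1, with $w_t=1$ in the definitions of $\mathcal E$ and $\kappa$. Suppose $W\le1+1/(T\min_tn_t)$. Then, with probability at least $1-\delta$, every global minimizer $\hat\theta_T$ of $\tilde L$ satisfies*

$$
\mathcal E(\hat\theta_T)\le\tilde{\mathcal O}\left(\frac{\nu^2(p+\ln(1/\delta))+\mathrm{poly}(\sigma)}{T\min_tn_t}\right).
$$

## 4 CONCLUSION

The recovery guarantee for weighted replay follows from testing each poor predictor against the true one and taking a union bound over a net of poor predictors. Like the original result, ours requires realizability and more stored samples per task than parameters. We have not treated the separate theorem of Peng et al. (2026) on knowledge distillation, which involves a recursion over earlier estimators.

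---

# Supplementary Materials

## A Full Statement of Theorem 1 and Its Proof

We use the abbreviations

$$
a_t=\frac{w_t}{Tn_t},\qquad a=\max_ta_t,\qquad n=\min_{t:\,w_t>0}n_t,\qquad w_{\rm avg}=\frac1T\sum_tw_t=\sum_{(t,i)\in\mathcal M}a_t.
$$

With $h_{ti}(\theta)=G_{f_\theta,t}(x_{1i})$ we have $y_{ti}-f_\theta(x_{ti})=v_{ti}-h_{ti}(\theta)$. The excess training loss is therefore

$$
D(\theta):=L(\theta)-L(\theta^*)=\sum_{(t,i)\in\mathcal M}a_t\Big(\|h_{ti}(\theta)\|^2-2\langle v_{ti},h_{ti}(\theta)\rangle\Big). \tag{3}
$$

**Theorem 3 (Full Version of Theorem 1).** *Let $\delta\in(0,1]$ and let Assumptions 1–4 hold. Fix $C>1$, $\varepsilon>0$, and $\gamma\ge0$, and put*

$$
B=L_{\mathcal F}\operatorname{diam}(\Theta),\qquad \Lambda=p\ln(1+2B/\varepsilon)+\ln(3/\delta).
$$

*Suppose that*

$$
n\ge\frac{C^2}{C-1}\,\kappa^2\Lambda. \tag{4}
$$

*Then, with probability at least $1-\delta$, every $\theta\in\Theta$ with $D(\theta)\le\gamma$ satisfies*

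$$
\mathcal E(\theta)\le2C(4\nu^2a\Lambda+\eta),\qquad\text{where }\ \eta=\gamma+w_{\rm avg}K_G(1+2r_v)\,\varepsilon. \tag{5}
$$

*Proof.* Let $\Theta_{\rm bad}$ be the deterministic set of parameters that violate (5). Let $S$ be a maximal subset of $\Theta_{\rm bad}$ whose pairwise distances exceed $\varepsilon/L_{\mathcal F}$. The balls of radius $\varepsilon/(2L_{\mathcal F})$ centered in $S$ are disjoint, and they lie within distance $\operatorname{diam}(\Theta)+\varepsilon/(2L_{\mathcal F})$ of $\theta^*$. Comparing volumes gives $|S|\le(1+2B/\varepsilon)^p$.

Each of the following three events fails with probability at most $\delta/3$:

$$
D(\theta')>\eta\ \ (\forall\theta'\in S),\qquad \max_{i\in[m]}\|x_{1i}\|\le r_x,\qquad \sum_{(t,i)\in\mathcal M}a_t\|v_{ti}\|^2\le w_{\rm avg}r_v^2. \tag{6}
$$

For the first, use Proposition 1 below and $|S|e^{-\Lambda}\le\delta/3$. For the second, apply Lemma 1 to each $x_{1i}$ with $\ell=\ln(3m/\delta)$. For the third, apply Lemma 1 with coefficients $a_t/w_{\rm avg}$ and $\ell=\ln(3/\delta)$.

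Suppose (6) holds, and let $\theta\in\Theta_{\rm bad}$. By maximality, some $\theta'\in S$ has $\|\theta-\theta'\|\le\varepsilon/L_{\mathcal F}$. Then (3), Assumption 4, and the Cauchy–Schwarz inequality give

$$
|D(\theta)-D(\theta')|\le K_G\,\varepsilon\sum_{(t,i)\in\mathcal M}a_t(1+2\|v_{ti}\|)\le K_G\,\varepsilon\,w_{\rm avg}(1+2r_v)=\eta-\gamma.
$$

Hence $D(\theta)>\gamma$ for every $\theta\in\Theta_{\rm bad}$, which is the claim. ∎

*Proof of Theorem 1.* A minimizer of (2) satisfies $D(\hat\theta_T)\le\lambda\Omega_T(\theta^*)$. Apply Theorem 3 with

$$
C=2,\qquad\gamma=\lambda\Omega_T(\theta^*),\qquad\varepsilon=\frac{a}{w_{\rm avg}(1+2r_v)}.
$$

If $n\ge4\kappa^2\Lambda$, then with probability at least $1-\delta$,

$$
\mathcal E(\hat\theta_T)\le a\,(16\nu^2\Lambda+4K_G)+4\gamma. \tag{7}
$$

Since $w_{\rm avg}/a\le|\mathcal M|\le Tm$, we have $\Lambda\le p\ln(1+2B(1+2r_v)Tm)+\ln(3/\delta)$. So $n\ge4\kappa^2\Lambda$ is the stated condition on $n_t$. Finally, $a=\frac1T\max_t\frac{w_t}{n_t}$, $\lambda\lesssim a$, and $K_G=\tilde{\mathcal O}(\mathrm{poly}(\sigma))$ by (1). So (7) is the stated bound. ∎

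*Remark 2.* To compare with the explicit version in Peng et al. (2026, Theorem 4), adopt their notation $n''=\min_{t:w_t>0}n_t/w_t$ and their conditions $\lambda\le4\nu^2/(Tn'')$ and $K_G\le k_Gr_x^\alpha$. With $\varepsilon=a=1/(Tn'')$, Theorem 3 gives

$$
\mathcal E(\hat\theta_T)\le 8C\nu^2\,\frac{p\ln(1+2BTn'')+\Omega_T(\theta^*)+\ln(3/\delta)}{Tn''}+\frac{2Cw_{\rm avg}k_G(1+2r_v)\,r_x^\alpha}{Tn''}.
$$

This has the same form as their bound and the same factor $8C$, for every $C>1$. The prefactor in (4) is half of theirs, and their additional condition on $m$ is not needed. The constants inside the logarithm and in the last term are not identical: their $B$ is left unspecified, and we retain the $\sqrt{d_y}$ from the noise radius.

### A.1 Proposition 1 and Its Proof

**Proposition 1.** *In the setting of Theorem 3, fix $\theta\in\Theta$ with $\mathcal E(\theta)>2C(4\nu^2a\Lambda+\eta)$. Then $\mathbb P(D(\theta)\le\eta)\le e^{-\Lambda}$.*

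*Proof.* We drop $\theta$ from the notation. The contributions of the trajectories,

$$
Z_i=\sum_{t:\,(t,i)\in\mathcal M}a_t\|h_{ti}\|^2,\qquad i\in[m],
$$

are non-negative. They are independent because $Z_i$ is a function of $x_{1i}$. From $\mathcal E=\sum_tn_ta_t\,\mathbb E\|G_{f_\theta,t}(x_1)\|^2$ we get $\sum_i\mathbb EZ_i=\mathcal E$ and $\mathbb EZ_i\le\mathcal E/n$. The triangle inequality in $L^2$ and the definition of $\kappa$ give $(\mathbb EZ_i^2)^{1/2}\le\kappa\,\mathbb EZ_i$. Therefore

$$
\sum_i\mathbb EZ_i^2\le\kappa^2\mathcal E^2/n. \tag{8}
$$

Set

$$
s=2C\Lambda/\mathcal E,\qquad u=s(1-2\nu^2as).
$$

The hypothesis on $\mathcal E$ reads $s(4\nu^2a\Lambda+\eta)<\Lambda$. In particular $4\nu^2as<1$, so $0<u\le s$. We now have

$$
\mathbb Ee^{-sD}\ \overset{\rm(i)}{\le}\ \mathbb Ee^{-u\sum_iZ_i}\ \overset{\rm(ii)}{\le}\ \exp\Big(-u\mathcal E+\frac{u^2\kappa^2\mathcal E^2}{2n}\Big)\ \overset{\rm(iii)}{\le}\ e^{-u\mathcal E/C}.
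$$

For (i), condition on $X$ in (3). Assumption 1 and $a_t^2\le a\,a_t$ give

$$
\mathbb E\Big[e^{2s\sum_{\mathcal M}a_t\langle v_{ti},h_{ti}\rangle}\,\Big|\,X\Big]\le e^{2\nu^2s^2\sum_{\mathcal M}a_t^2\|h_{ti}\|^2}\le e^{2\nu^2as^2\sum_iZ_i}.
$$

For (ii), the inequalities $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $1+y\le e^y$ give $\mathbb Ee^{-uZ_i}\le\exp(-u\,\mathbb EZ_i+u^2\,\mathbb EZ_i^2/2)$. Multiply over $i$ and use (8).

For (iii), use $u\le s$ and (4) to get $u\kappa^2\mathcal E/(2n)\le C\kappa^2\Lambda/n\le1-1/C$.

Finally, $u\mathcal E/C=2\Lambda-4\nu^2as\Lambda$, so Markov's inequality yields

$$
\mathbb P(D\le\eta)\le e^{s\eta}\,\mathbb Ee^{-sD}\le\exp\big(s(4\nu^2a\Lambda+\eta)-2\Lambda\big)\le e^{-\Lambda}.\qquad∎
$$

## B Proof of Theorem 2

Take $w_t=1$, so that $w_{\rm avg}=1$, $a=1/(Tn)$, and $L\le\tilde L\le(1+a)L$. Use Theorem 3 with $\gamma=ar_v^2$, and with $C$ and $\varepsilon$ as in the proof of Theorem 1. On the event (6) we have $L(\theta^*)\le r_v^2$, and hence

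$$
L(\hat\theta_T)\le\tilde L(\hat\theta_T)\le\tilde L(\theta^*)\le L(\theta^*)+ar_v^2.
$$

Thus (7) holds with $\gamma=a\nu^2(2d_y+4\ln(3/\delta))$, which is the stated bound. ∎

## C An Auxiliary Lemma

The following norm bound is standard. Its proof uses Gaussian averaging, as in Hsu et al. (2012).

**Lemma 1.** *Let $z_1,\dots,z_k\in\mathbb R^d$ be sub-Gaussian with proxy variance $\tau^2$, and not necessarily independent. Let $c_1,\dots,c_k\ge0$ sum to $1$. Then, for every $\ell>0$,*

$$
\mathbb P\Big(\sum_jc_j\|z_j\|^2>\tau^2(2d+4\ell)\Big)\le e^{-\ell}.
$$

*Proof.* If $\tau=0$, the vectors vanish almost surely. Otherwise rescale so that $\tau=1$. For an independent $\xi\sim\mathcal N(0,I_d)$,

$$
\mathbb Ee^{\|z_j\|^2/4}=\mathbb Ee^{\langle\xi,z_j\rangle/\sqrt2}\le\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}\le e^{d/2}.
$$

By convexity, $\mathbb E\exp(\sum_jc_j\|z_j\|^2/4)\le e^{d/2}$. Markov's inequality gives the claim. ∎
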